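# How often does the bootstrap lasso select a provision that matters?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bootstrap lasso retains a trade agreement provision if it is selected in a large enough share of resamples. We ask how small this share can be for a provision that affects trade but has $m$ irrelevant near-duplicates. We study the three-way PPML-lasso with bounded flows and clusters, a fixed number of provisions, and near-duplicates that differ in a slowly growing number of agreements. Under conditions on the effects and the penalty, the share is asymptotically no smaller in distribution than a product of $m$ independent uniform variables, and this bound is attained. The sharp cutoff is therefore given by Fisher's rule for combining $p$-values. With four near-duplicates, a 5% cutoff can discard the relevant provision with limiting probability 0.65. The guarantee relies on provisions being dummies, and it fails if they can take three values. Its proof rests on a new inequality for normal vectors with nonnegative correlations, which also settles the Gaussian case of a question of Fill and Sun on Pareto records under positive association.

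KEY WORDS: Bootstrap, Deep Trade Agreements, Kendall Distribution, Lasso, Stability Selection.
JEL CLASSIFICATION: C12, C52, C55, F14.

## 1 Introduction

Trade agreements are often drafted from earlier agreements. As a result, many provisions have *twins*: other provisions that appear in almost exactly the same treaties. A lasso regression of trade flows on provision dummies may then pick a twin in place of the provision that actually affects trade.

Breinlich, Corradi, Rocha, Ruta, Santos Silva, and Zylkin (2026), henceforth BCRRSZ, address this problem with the bootstrap lasso. They run a penalized Poisson pseudo-maximum likelihood (PPML) gravity regression on the original sample and 249 resamples, and keep the provisions selected at least 5% or 1% of the time. The cutoffs are low so that a relevant provision can survive competition from its twins. How low they need to be has been left to judgment and simulation.

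In this paper, we determine the worst case. One might expect a provision with $m$ twins to be selected at least about once in every $m+1$ resamples. We show that the sharp asymptotic lower bound, in the sense of stochastic dominance, is instead

$$\Pi_m=U_1U_2\cdots U_m,\qquad U_1,\dots,U_m\text{ independent and uniform on }(0,1),$$

which has mean $2^{-m}$. The bound holds however the twins overlap and whatever the pattern of heteroskedasticity. It is attained when the effect is small but detectable and each twin departs from the relevant provision in its own set of agreements.

We obtain this result in the three-way gravity model with all fixed effects estimated. We assume bounded flows and cluster sizes, a fixed number of provisions, and twins that disagree in a slowly growing number of agreements. The effect must be detectable, other groups of twins must not interfere too strongly, and twins must receive nearly equal penalties. We verify the last condition for iterated plug-in penalties. No irrepresentability condition is needed.

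Our work relates to two literatures. The first studies selection under resampling (Bach, 2008; Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). Faletto and Bien (2022) prove that two exchangeable proxies split the lasso's selections evenly. Nouraie, Zhu, and Muller (2026) obtain recovery under an elastic-net irrepresentability condition, and Sun and Melikechi (2026) bound the deviation of a selection frequency from its unknown mean. Closest to us, Huggins and Miller (2023) show that the bagged posterior probability of one of several tied models converges to $F(Z)$, where $Z$ is a normal vector and $F$ is its distribution function. Similar objects arise in the problem of regions (Efron and Tibshirani, 1998; Shimodaira, 2008). We find a limit of the same form for the PPML-lasso. Our main contribution is to identify its least favorable distribution.

The second literature concerns the law of $F(Z)$, known as the Kendall distribution. Capéraà, Fougères, and Genest (1997) use it to order bivariate dependence. Fill and Sun (2024, Section 4.3) raise the question of whether positive association implies that $F(Z)$ stochastically dominates $\Pi_m$, and prove the corresponding inequality between means. For normal vectors, Cristi, Kong, and Zhang (2026) derive large-sample asymptotics for the related number of Pareto maxima. We prove the full stochastic dominance for every positively associated normal vector, in every dimension.

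Section 2 describes the setting, Section 3 presents the main results, and Section 4 draws out their implications for cutoffs. Section 5 concludes. All proofs are in the Appendix.

## 2 The Setting

### 2.1 The Gravity Model and the Bootstrap Lasso

There are $N$ countries, $T\ge2$ periods, and $p$ provisions. We let $N\to\infty$ with $T$ and $p$ fixed. The design is nonrandom, and both it and the parameters may change with $N$. Exports from $i$ to $j\neq i$ satisfy

$$\mathrm E(y_{ijt})=\exp(x_{ijt}'\beta+\alpha_{it}+\gamma_{jt}+\eta_{ij}).\tag{1}$$

Pairs are partitioned into $n$ clusters. Each cluster is either an agreement or a pair without one. For a pair in cluster $g$,

$$x_{ijt,k}=D_{gk}\,a_{ijt},$$

where the dummy $D_{gk}$ records whether the agreement contains provision $k$ and the dummy $a_{ijt}$ whether it is in force. If $a_{ijt}$ is constant over time for every pair in a cluster, its provisions are absorbed by $\eta_{ij}$ and we set $D_{gk}=0$.

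A resample consists of $n$ clusters drawn with replacement. Let $w_g$ be the number of times cluster $g$ is drawn, and write $w_{ij}=w_g$ for its pairs. On the resample, the PPML-lasso minimizes

$$\sum_{i,j,t}w_{ij}\,(\mu_{ijt}-y_{ijt}\ln\mu_{ijt})+\sum_k\Lambda_k|b_k|\tag{2}$$

over $b$ and the three sets of fixed effects. Here $\mu_{ijt}$ is the right side of (1) evaluated at these arguments, and $\Lambda_k$ corresponds to $\lambda\widehat\phi_k$ in BCRRSZ.

We label the provision of interest $0$. Its *selection frequency* is

$$\pi=\Pr(\widehat b_0\neq0\mid\text{data}).$$

Any measurable choice of minimizer is allowed, and nothing is selected if no minimizer exists. Unless stated otherwise, probabilities refer to the data and the resample jointly.

### 2.2 Twins and Bundles

Throughout, $c$ and $C$ are positive constants that do not depend on $N$.

**Assumption 1 (sampling).** Clusters are independent and contain at most $C$ pairs. Flows lie in $[0,C]$, and all parameters in (1) lie in $[-C,C]$. The covariance matrix of each cluster's flows has smallest eigenvalue at least $c$.

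**Assumption 2 (bundles).** The provisions are partitioned into fixed bundles, which may be singletons. Any two members of a bundle disagree in between $cd$ and $Cd$ agreements, where $d\to\infty$ and $d=O(\sqrt N)$. Let $x_J$ be a representative of bundle $J$. For every vector $v$, the least squares regression of $\sum_Jv_Jx_J$ on the fixed effects has residual sum of squares at least $cN^2|v|^2$.

Thus the usual rank condition is imposed only across bundles. The choice of representatives is immaterial because $d=o(N^2)$. Exact duplicates are treated as one provision.

Let $\{0,1,\dots,m\}$, with $m\geq1$, be the bundle of provision $0$, and let $\Delta_k$ be the set of agreements in which twin $k$ disagrees with it. For any other bundle $J$, let $n_J$ count the agreements in $\Delta_1\cup\dots\cup\Delta_m$ in which the members of $J$ also disagree among themselves.

**Assumption 3 (effects).** $\sqrt N\,|\beta_0+\dots+\beta_m|\to\infty$, and $n_J\sum_{k\in J}|\beta_k|=o(\sqrt d)$ for every other bundle $J$.

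The second condition holds if $J$ is a singleton, if its disagreements occur elsewhere, or if its effects are $o(d^{-1/2})$.

**Assumption 4 (penalty).** With probability tending to one, $cN\le\Lambda_k\le N^{3/2}$ for all $k$. If $k$ and $l$ belong to the same bundle, $\Lambda_k-\Lambda_l=o_p(\sqrt d)$.

A common penalty in this range qualifies. Appendix D shows that so does any fixed number of updates of it by the clustered plug-in formula of Belloni, Chernozhukov, Hansen, and Kozbur (2016), computed from lasso residuals.

## 3 Determining How Often a Provision Is Selected

### 3.1 The Limiting Frequency

The choice between twins turns on the few agreements in which they differ. Let $q^0_{ijt}=\mathrm E(y_{ijt})/\sum_s\mathrm E(y_{ijs})$ and $\delta_{gk}=D_{gk}-D_{g0}$, and define

$$u_g=\sum_{(i,j)\in g}\sum_ta_{ijt}\Big(y_{ijt}-q^0_{ijt}\sum_sy_{ijs}\Big),\qquad S_k=\sum_g\delta_{gk}u_g .$$

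Then $S_k$ is the score of twin $k$ minus the score of provision $0$, evaluated at the truth after concentrating out the pair effects. Passing to a subsequence if necessary, we suppose that the correlation matrix of $(S_1,\dots,S_m)$ converges to a matrix $R$. We write $F_R$ for the distribution function of $N(0,R)$.

**Theorem 1.** *Under Assumptions 1–4, there are functions of the data $Z_N\to_dN(0,R)$ such that:*

*(a) if $\beta_1=\dots=\beta_m=0$, then $\pi\ge F_R(Z_N)-o_p(1)$;*

*(b) if $\sqrt d\sum_{k=0}^m|\beta_k|\to0$, then $\pi=F_R(Z_N)+o_p(1)$.*

*Moreover, the frequency with which at least one member of the bundle is selected tends to one in probability.*

Binary coding restricts $R$. If an agreement contains provision $0$, a twin can differ only by being absent. If it does not, a twin can differ only by being present. Hence $\delta_{gk}\delta_{gl}\ge0$, and

$$\mathrm{Cov}(S_k,S_l)=\sum_{g\in\Delta_k\cap\Delta_l}\mathrm{Var}(u_g)\ge0.\tag{3}$$

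### 3.2 An Inequality for Normal Vectors

Since $-\ln\Pi_m$ has a gamma distribution, the distribution function of $\Pi_m$ is

$$K_m(\tau)=\tau\sum_{r=0}^{m-1}\frac{(\ln(1/\tau))^r}{r!},\qquad0<\tau<1.$$

**Theorem 2.** *Let $R$ be an $m\times m$ correlation matrix with nonnegative entries, possibly singular, and let $Z\sim N(0,R)$. Then*

$$\Pr\big(F_R(Z)\le\tau\big)\le K_m(\tau)\qquad\text{for all }\tau\in(0,1),$$

*with equality if $R=I$.*

Two familiar arguments fall short of this statement. Slepian's (1962) inequality gives $F_R(Z)\ge\prod_k\Phi(Z_k)$, but these uniform factors are dependent, and their product can have a heavier lower tail than $\Pi_m$. The Rosenblatt (1952) transformation gives independent factors. However, the comparison then needs each coordinate to have nonnegative regression coefficients on its predecessors, which nonnegative correlations do not ensure. Our proof removes one coordinate at a time and uses log-concavity to compare distributions.

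A normal vector is positively associated exactly when its correlations are nonnegative (Pitt, 1982). Theorem 2 therefore answers the question of Fill and Sun (2024) for normal vectors. In particular, the probability that the $r$th draw is a Pareto record, $\mathrm E(1-F_R(Z))^{r-1}$, is at most its value under independence for every $r$.

### 3.3 The Sharp Guarantee

**Theorem 3.** *Suppose that Assumptions 1–4 hold and $\beta_1=\dots=\beta_m=0$. Then, for every $\tau\in(0,1)$ and every fixed number $B$ of independent resamples,*

$$\limsup_{N\to\infty}\Pr(\pi\le\tau)\le K_m(\tau),\tag{4}$$

$$\limsup_{N\to\infty}\Pr(\text{provision }0\text{ is selected in no resample})\le\sum_{r=0}^B\binom Br\frac{(-1)^r}{(r+1)^m}.\tag{5}$$

*Both bounds are attained as limits if $\Delta_1,\dots,\Delta_m$ are disjoint and $\sqrt d\,\beta_0\to0$. Such designs exist for every $m$.*

Equivalently, $-2\ln\pi$ is asymptotically dominated by a $\chi^2_{2m}$ variable, the reference distribution in Fisher's method for combining $m$ independent $p$-values. The largest cutoff that retains the provision with limiting probability at least $1-\alpha$ in all these designs is

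$$\tau_m(\alpha)=\exp\!\big(-\tfrac12\chi^2_{2m,1-\alpha}\big).\tag{6}$$

Likewise, $K_m(\pi)$ is an asymptotically valid $p$-value for the hypothesis that provision $0$ alone carries its bundle's effect. Both corrections require only the number of twins.

### 3.4 Discussion and Caveats

Binary coding is essential for Theorem 3. The proof of Theorem 1 applies unchanged if $D_{gk}\in\{0,1,2\}$, as when provisions are graded by enforceability. Take a set of $d$ agreements in which provision $0$ has grade 1, one twin has grade 2, and another has grade 0, and let the three coincide elsewhere. Then $S_2=-S_1$, so $F_R(Z)=0$ almost surely. In the setting of Theorem 1(b), $\pi\to_p0$, and no positive cutoff offers any guarantee.

The results also have limitations. They are asymptotic, so they do not describe twins that differ in only one or two agreements, or samples dominated by a few very large agreements. They concern the omission of relevant provisions, and lowering the cutoff will also admit more irrelevant ones. They do not cover the iceberg lasso of BCRRSZ. Finally, we have not reanalyzed the data of BCRRSZ, and we do not claim that any particular provision was missed.

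## 4 Implications for the Choice of Cutoff

### 4.1 Worst-Case Omission Probabilities

Table 1 evaluates the bounds at the settings used by BCRRSZ. The 5% cutoff is exactly right for 95% retention with one twin. With four twins, the worst-case probability of falling below it is 0.65. With nine, the relevant provision may well not appear in any resample.

**Table 1: Sharp limiting bounds for a relevant provision with $m$ twins**

| $m$ | 1 | 2 | 3 | 4 | 5 | 9 |
|---|---|---|---|---|---|---|
| $\Pr(\pi\le0.05)$ | 0.050 | 0.200 | 0.424 | 0.648 | 0.816 | 0.996 |
| $\Pr(\pi\le0.01)$ | 0.010 | 0.056 | 0.162 | 0.325 | 0.512 | 0.955 |
| Never selected in 249 resamples | 0.004 | 0.024 | 0.078 | 0.173 | 0.304 | 0.817 |
| Cutoff for 95% retention | 0.05 | 0.0087 | 0.0018 | 0.00043 | 0.00011 | $5.4\times10^{-7}$ |

Note: Entries are rounded values of (4)–(6).

### 4.2 Symmetric Designs

The simulations in BCRRSZ use equicorrelated regressors, for which $R_{kl}=1/2$ when $k\ne l$. Among dummies, this matrix arises when all $m+1$ provisions depart from a common template in disjoint sets of agreements with equal score variances. By symmetry, $F_R(Z)$ then has mean $1/(m+1)$. Its typical value is smaller than this, but far above the worst case.

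**Proposition 1.** *Let $Z\sim N(0,R)$ and $m\to\infty$. If $R_{kl}=1/2$ for all $k\neq l$, then $\ln F_R(Z)/\ln m\to_p-2$. If $R=I$, then $\ln F_R(Z)/m\to_p-1$.*

The limiting frequency is thus roughly $m^{-2}$ in the symmetric design, and roughly $e^{-m}$ when the relevant provision is itself the template. Equicorrelated simulations can therefore understate the problem considerably.

### 4.3 Larger Effects

When $\sqrt d\,\beta_0\to0$, the data say little about which twin matters. The exponential decline is not confined to that case. Up to constants, $\sqrt d\,|\beta_0|$ measures in standard errors the difference between provision $0$ and any one twin.

**Proposition 2.** *Under the assumptions of Theorem 3, suppose that the sets $\Delta_k$ are disjoint and $\sqrt d\,|\beta_0|\to\nu<\infty$. Then*

$$\limsup_{N\to\infty}\mathrm E(\pi)\le e^{C_0\nu}(3/4)^m,$$

*where $C_0$ depends only on $T$ and the constants in Assumptions 1 and 2.*

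To keep the expected frequency away from zero in this design, the signal must grow at least in proportion to the number of twins. The reason is that every twin favored by the noise takes part of the bundle's coefficient, and provision $0$ is selected only if something is left.

## 5 Conclusions

We have found the least favorable limiting distribution of the bootstrap lasso's selection frequency for a relevant provision with irrelevant twins. Under our assumptions, binary coding delivers a guarantee that depends only on the number of twins. The guarantee weakens exponentially in that number and cannot be improved.

A low frequency is therefore weak evidence against a provision with several near-duplicates. For small bundles, formula (6) gives the appropriate cutoff. For larger ones, that cutoff is too small to resolve with a few hundred resamples. It is then safer to report the frequency of the whole bundle, as Faletto and Bien (2022) propose, since Theorem 1 shows that this frequency tends to one.

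## Appendix A: Proof of Theorem 2

Let $\phi$ and $\Phi$ denote the standard normal density and distribution function.

**Lemma 1.** *Let $\psi:\mathbb R\to(0,1]$ be nonincreasing and log-concave, with a bounded continuous derivative. Define*

$$A(s)=\int_{-\infty}^s\phi(x)\psi(x-s)\,dx,\qquad G(s)=\int_{-\infty}^\infty\phi(x)\psi(x-s)\,dx.$$

*If $\xi\sim N(0,1)$ and $U$ is an independent uniform variable, then $\Pr(A(\xi)\le\tau)\le\Pr(UG(\xi)\le\tau)$ for all $\tau>0$.*

*Proof.* If $\psi$ is constant, the two probabilities are equal. Otherwise log-concavity gives $\psi(+\infty)=0$. Both $A$ and $G$ are then continuous and nondecreasing, with limit $0$ at $-\infty$ and limit $L=\psi(-\infty)$ at $+\infty$. We may assume $\tau<L$.

Put $\kappa=-\psi'/\psi$, which is nonnegative and nondecreasing. Differentiation gives

$$A'(s)=\psi(0)\phi(s)+\int_{-\infty}^s\kappa(x-s)\phi(x)\psi(x-s)\,dx,\qquad G'(s)=\int_{-\infty}^\infty\kappa(x-s)\phi(x)\psi(x-s)\,dx.$$

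Since $\kappa\ge0$,

$$A'\ge\psi(0)\phi.\tag{A.1}$$

Since $\kappa$ is nondecreasing, its average over $\{x\le s\}$ under the weight $\phi(x)\psi(x-s)$ is at most its average over the whole line. That is, $(A'-\psi(0)\phi)/A\le G'/G$. For $H=A/G$, this gives

$$H'=\frac{A'-HG'}{G}\le\frac{\psi(0)\phi}{G}.\tag{A.2}$$

Choose $s_1$ and $s_2$ with $G(s_1)=\tau=A(s_2)$. Because $A\le G$ and $A$ is strictly increasing, $s_1\le s_2$. Note also that $H(+\infty)=1$ and $\tau H(s_1)=A(s_1)$. Using (A.2) and then (A.1),

$$\begin{aligned}\Pr(UG(\xi)\le\tau)&=\Phi(s_1)+\tau\int_{s_1}^\infty\frac{\phi(s)}{G(s)}\,ds\\&\ge\Phi(s_1)+\frac{\tau\,(1-H(s_1))}{\psi(0)}\\&=\Phi(s_1)+\frac{A(s_2)-A(s_1)}{\psi(0)}\\&\ge\Phi(s_2)=\Pr(A(\xi)\le\tau).\qquad\blacksquare\end{aligned}$$

*Proof of Theorem 2.* If $R=I$, then $F_R(Z)=\prod_k\Phi(Z_k)$ is distributed as $\Pi_m$. This includes the case $m=1$.

Next let $R$ be nonsingular, and argue by induction on $m$. Write $Z=(Z_1,Z_-)$ and $Z_-=\rho Z_1+W$, where $\rho=(R_{21},\dots,R_{m1})'\ge0$ and $W$ is independent of $Z_1$. The distribution function $\Psi$ of $W$ is positive, smooth, and nondecreasing, with bounded first derivatives. It is log-concave by Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. Hence, for each $w$, the function $\psi(v)=\Psi(w-\rho v)$ satisfies the conditions of Lemma 1.

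For an independent copy $Z'$ of $Z$,

$$\Pr(Z'_-\le\rho s+w\mid Z_1'=x)=\psi(x-s).$$

Let $F_-$ be the distribution function of $Z_-$. Conditional on $W=w$, we therefore have $F_R(Z)=A(Z_1)$ and $F_-(Z_-)=G(Z_1)$. Applying Lemma 1, integrating over $w$, and using the induction hypothesis,

$$\Pr(F_R(Z)\le\tau)\le\Pr(UF_-(Z_-)\le\tau)\le\Pr(U\Pi_{m-1}\le\tau)=K_m(\tau).$$

For singular $R$, let $R_\varepsilon=(1-\varepsilon)R+\varepsilon I$ and $Z_\varepsilon\sim N(0,R_\varepsilon)$. The function $F_R$ is continuous because its marginals are. By Pólya's theorem $F_{R_\varepsilon}\to F_R$ uniformly, so $F_{R_\varepsilon}(Z_\varepsilon)\to_dF_R(Z)$. The portmanteau theorem gives $\Pr(F_R(Z)<\tau')\le K_m(\tau')$, and we let $\tau'\downarrow\tau$. ∎

## Appendix B: The PPML-Lasso on a Resample

In this appendix and the following ones, $c$ and $C$ may change from line to line.

### B.1 Notation

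Write $e=(i,j)$, collect the pair's flows in $y_e\in\mathbb R^T$, and let $Y_e=\sum_ty_{et}$. Concentrating out the pair effects turns (2), up to a constant, into

$$Q=\sum_ew_e\ell_e(\theta_e)+\sum_k\Lambda_k|b_k|,\qquad\ell_e(\theta)=-y_e'\theta+Y_e\ln\sum_t\exp(\theta_t).$$

Here $\theta_e\in\mathbb R^T$ is the linear index without the pair effect. As usual, pairs with $Y_e=0$ drop out, and by a minimizer of (2) we mean a minimizer of $Q$. Adding a constant to all coordinates of $\theta$ leaves $\ell_e$ unchanged, so we subtract time means from all regressors and fixed effects.

Let $q_t(\theta)=\exp(\theta_t)/\sum_s\exp(\theta_s)$, and define the residual

$$r_e(\theta)=-\nabla\ell_e(\theta)=y_e-Y_eq(\theta).$$

It satisfies $|r_e|\le2Y_e$. For a demeaned vector $v$,

$$Y_e\min_tq_t(\theta)\,|v|^2\le v'\nabla^2\ell_e(\theta)v\le Y_e|v|^2.\tag{B.1}$$

At the true index $\theta_e^0$, the residual $r_e^0=r_e(\theta_e^0)$ has mean zero.

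Let $f_i$ and $h_j$ be the deviations of the exporter and importer effects from their true values, and let $v_J=\sum_{k\in J}(b_k-\beta_k)$. Then $\theta_e=\theta_e^0+\zeta_e+\omega_e$, where

$$\zeta_e=\sum_Jv_Jx_{eJ}+f_i+h_j,\qquad\omega_e=\sum_J\sum_{k\in J}(b_k-\beta_k)(x_{ek}-x_{eJ}).$$

The term $\omega_e$ vanishes outside a nonrandom set $E_0$ made up of $O(d)$ clusters. Since $\mathrm Ew_e=1$, we have $\sum_{e\in E_0}w_e=O_p(d)$.

Let $\mathcal M$ be the linear space of all arrays $\zeta$, which has dimension $O(N)$. For $z=(v,f,h)$, put

$$\|z\|^2=N^2|v|^2+N\sum_i|f_i|^2+N\sum_j|h_j|^2.$$

For large $N$,

$$\sum_e|\zeta_e|^2+\Big|\sum_jh_j\Big|^2\ge c\|z\|^2,\qquad\max_e|\zeta_e|^2\le\frac CN\sum_e|\zeta_e|^2.\tag{B.2}$$

To see this, note that Assumption 2 bounds $N^2|v|^2$, and hence also $\sum_e|f_i+h_j|^2$, by $C\sum_e|\zeta_e|^2$. Expanding the square gives

$$\sum_{i\ne j}|f_i+h_j|^2\ge\Big(\frac N2-2\Big)\Big(\sum_i|f_i|^2+\sum_j|h_j|^2\Big)-2\Big|\sum_jh_j\Big|^2,$$

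which proves the first inequality. The second follows because $|\zeta_e|^2\le C\|z\|^2/N$ and every $\zeta\in\mathcal M$ has a representation with $\sum_jh_j=0$.

### B.2 Bounds on the Resample

**Lemma 2.** *Under Assumptions 1 and 2, statements (i) and (ii) hold with probability tending to one.*

*(i) For all $\zeta\in\mathcal M$, both $\sum_ew_eY_e|\zeta_e|^2$ and $\sum_gw_g(\sum_{e\in g}\zeta_e'r_e^0)^2$ are at least $c\sum_e|\zeta_e|^2$.*

*(ii) For every exporter $i$, and likewise for every importer,*

$$\sum_jw_{ij}Y_{ij}\ge cN,\quad\sum_jw_{ij}\le CN,\quad\sum_jw_{ij}^2\le CN\ln N,\quad\Big|\sum_jw_{ij}r_{ij}^0\Big|\le C\sqrt{N\ln N}.$$

*In addition, (iii) $|\sum_ew_e\zeta_e'r_e^0|\le O_p(\sqrt N)\|z\|$ uniformly in $z$.*

*Proof.* (i) We use the matrix Chernoff bound (Tropp, 2012). Suppose that independent positive semidefinite matrices of dimension $D$ have norms at most $L$, and that their expected sum has smallest eigenvalue at least $\mu$. Then the sum has smallest eigenvalue at least $\mu/2$, except with probability at most $D\exp(-\mu/(8L))$.

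By (B.2), each cluster contributes a quadratic form of norm at most $C/N$ on $\mathcal M$. Without the weights, both sums have expectation at least $c\sum_e|\zeta_e|^2$. For the first, this holds because $\mathrm EY_e\ge c$. For the second, it follows from Assumption 1 and

$$\zeta_e'r_e^0=\sum_t(\zeta_{et}-\zeta_e'q_e^0)\,y_{et},\qquad\sum_t(\zeta_{et}-\zeta_e'q_e^0)^2\ge|\zeta_e|^2.\tag{B.3}$$

Apply the bound first to the independent clusters and then, given the data, to the $n$ independent draws. The failure probability is at most $CN\exp(-cN)$.

(ii) The first inequality is (i) with only $f_i$ nonzero. Hoeffding's inequality bounds $|\sum_jr_{ij}^0|$ by $C\sqrt{N\ln N}$ for all $i$. Given the data, $\sum_jw_{ij}$ and $\sum_jw_{ij}r^0_{ij}$ are sums of $n$ independent bounded terms with total variance $O(N)$. Bernstein's inequality and a union bound give the second and fourth inequalities, as well as $\max_gw_g\le C\ln N$. The third inequality follows.

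(iii) Clusters are independent, the residuals have mean zero, and $\mathrm Ew_g^2\le2$. Therefore each of

$$\sum_J\Big(\sum_ew_ex_{eJ}'r_e^0\Big)^2,\qquad\sum_i\Big|\sum_jw_{ij}r_{ij}^0\Big|^2,\qquad\sum_j\Big|\sum_iw_{ij}r_{ij}^0\Big|^2$$

has expectation $O(N^2)$. Now apply the Cauchy–Schwarz inequality. ∎

### B.3 Locating the Minimizers

**Lemma 3.** *Under Assumptions 1, 2, and 4, with probability tending to one, $Q$ has a minimizer and no minimizer has coefficients of opposite signs within a bundle. Uniformly over minimizers,*

$$|\widehat v|=O_p(N^{-1/2}),\qquad\max_e|\widehat\zeta_e|=O_p\big(\sqrt{\ln N/N}\big).$$

*Proof.* Adding a vector to every $f_i$ and subtracting it from every $h_j$ does not change $Q$. It therefore suffices to study $\widetilde Q=Q+|\sum_jh_j|^2$. We first minimize $\widetilde Q$ over the convex set $\mathcal K$ on which all $|v_J|$, $|f_i|$, and $|h_j|$ are at most one. A minimizer exists because $\ell_e\ge0$ and the penalties are positive. Fix any such minimizer.

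*Step 1: signs.* Suppose that $\widehat b_k>0>\widehat b_l$ within a bundle. Moving both toward zero by a small $\varepsilon$ leaves $v$ unchanged and lowers the penalty by at least $2cN\varepsilon$. It raises the loss by at most $C\varepsilon\sum_{E_0}w_e=\varepsilon O_p(d)$. With probability tending to one, this is a contradiction. Hence

$$\sum_{k\in J}|\widehat b_k|=\Big|\sum_{k\in J}\widehat b_k\Big|,$$

so $\widehat b$ and all the indices used below are bounded by a constant.

*Step 2: average error.* Compare the minimizer with the point that has $f=h=0$ and places each bundle's true total effect on its representative. At either point, dropping $\omega$ changes the loss by $O_p(d)$. By Step 1 and Assumption 4, the penalty at the comparison point exceeds that at the minimizer by at most $CN^{3/2}|\widehat v|+o_p(\sqrt d)$. A second-order expansion using (B.1) gives

$$c\sum_ew_eY_e|\widehat\zeta_e|^2+\Big|\sum_j\widehat h_j\Big|^2\le\sum_ew_e\widehat\zeta_e'r_e^0+CN^{3/2}|\widehat v|+O_p(d).$$

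By (B.2) and Lemma 2, $c\|\widehat z\|^2\le O_p(\sqrt N)\|\widehat z\|+O_p(d)$. Thus $\|\widehat z\|=O_p(\sqrt N)$, which means that

$$|\widehat v|=O_p(N^{-1/2}),\qquad\sum_i|\widehat f_i|^2+\sum_j|\widehat h_j|^2=O_p(1).$$

*Step 3: uniform error.* Shrinking $\widehat f_i$ toward zero is feasible, so $\widehat f_i'\sum_jw_{ij}r_{ij}(\widehat\theta_{ij})\ge0$. With (B.1), this implies

$$c|\widehat f_i|^2\sum_jw_{ij}Y_{ij}\le\widehat f_i'\sum_jw_{ij}r_{ij}(\widehat\theta_{ij}-\widehat f_i).$$

The residuals are Lipschitz, so

$$cN|\widehat f_i|\le\Big|\sum_jw_{ij}r_{ij}^0\Big|+C\sum_jw_{ij}\big(|\widehat v|+|\widehat h_j|+|\widehat\omega_{ij}|\big).$$

By Lemma 2(ii), Step 2, and Cauchy–Schwarz, the right side is $O_p(\sqrt{N\ln N})+O_p(d)$ uniformly in $i$. The same argument applies to $\widehat h_j$, with an additional term $2|\sum_j\widehat h_j|=O_p(\sqrt N)$. Since $d=O(\sqrt N)$, the stated rates follow.

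*Step 4: removing the constraint.* With probability tending to one, every minimizer over $\mathcal K$ is interior to $\mathcal K$. By convexity it is a global minimizer. The set of global minimizers is convex, meets $\mathcal K$, and avoids its boundary, so it is contained in $\mathcal K$. ∎

## Appendix C: Proofs of the Remaining Results

*Proof of Theorem 1.* Take provision $0$ as the representative of its bundle. We treat the case $\sum_{k=0}^m\beta_k>0$; the other follows by reversing the signs of coefficients and scores in the argument. By Lemma 3 and Assumption 3, with probability tending to one, $\widehat b_0,\dots,\widehat b_m$ are nonnegative and have a positive sum. An event with joint probability $o(1)$ has conditional probability $o_p(1)$ given the data. This proves the last assertion of the theorem.

*Step 1: score differences.* Define

$$s_k=\sum_ew_ex_{ek}'r_e(\widehat\theta_e),\qquad S_k^*=\sum_gw_g\delta_{gk}u_g,\qquad\sigma_k^2=\mathrm{Var}(S_k).$$

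By (B.3) and Assumptions 1 and 2, $cd\le\sigma_k^2\le Cd$. A point minimizes $Q$ if and only if the fixed-effect scores vanish, $|s_k|\le\Lambda_k$ for all $k$, and $s_k=\Lambda_k\,\mathrm{sign}(\widehat b_k)$ whenever $\widehat b_k\neq0$.

For $1\le k\le m$,

$$s_k-s_0-S_k^*=\sum_{g\in\Delta_k}w_g\delta_{gk}\sum_{e\in g}a_e'\big(r_e(\widehat\theta_e)-r_e^0\big).$$

We bound this using the Lipschitz property and $\widehat\theta_e-\theta_e^0=\widehat\zeta_e+\widehat\omega_e$. By Lemma 3, the contribution of $\widehat\zeta$ is $O_p(d\sqrt{\ln N/N})=o_p(\sqrt d)$. For another bundle $J$, the same lemma gives

$$\sum_{l\in J}|\widehat b_l-\beta_l|\le2\sum_{l\in J}|\beta_l|+O_p(N^{-1/2}).$$

Its contribution through $\widehat\omega$ is $O_p(n_J)$ times this quantity. That is $o_p(\sqrt d)$ by Assumption 3 and $n_J=O(d)$. Therefore

$$|s_k-s_0-S_k^*|\le C_1\sum_{g\in\Delta_k}w_g\Big|\sum_{l=1}^m(\widehat b_l-\beta_l)\delta_{gl}\Big|+o_p(\sqrt d),\tag{C.1}$$

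where $C_1$ depends only on $T$ and the bounds in Assumption 1.

*Step 2: a sufficient condition for selection.* Suppose that $\beta_1=\dots=\beta_m=0$. We use a primal-dual witness construction, as in Wainwright (2009). Minimize $Q$ subject to $b_1=\dots=b_m=0$, keeping the same penalties, and mark the result with tildes. Lemma 3 applies to this smaller, correctly specified model. With probability tending to one, $\widetilde b_0>0$ and so $\widetilde s_0=\Lambda_0$.

The derivation of (C.1) applies as well, and the first term on its right side is now zero. By Assumption 4,

$$\widetilde s_k=\Lambda_k+S_k^*+o_p(\sqrt d),\qquad1\le k\le m.$$

Fix $\varepsilon>0$, and note that $S_k^*=O_p(d)=o_p(N)$. On the event $\max_kS_k^*/\sigma_k\le-\varepsilon$, we thus have $|\widetilde s_k|<\Lambda_k$ for all twins, apart from a set of vanishing probability. The restricted solution is then a minimizer of $Q$. For any minimizer, convexity gives

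$$0\ge\sum_k(\Lambda_k|\widehat b_k|-\widetilde s_k\widehat b_k),$$

where the sum runs over all provisions. Every term is nonnegative, so $\widehat b_1=\dots=\widehat b_m=0$ and hence $\widehat b_0>0$. We conclude that

$$\pi\ge\Pr\big(\max_kS_k^*/\sigma_k\le-\varepsilon\mid\text{data}\big)-o_p(1).\tag{C.2}$$

*Step 3: small effects.* Suppose instead that $\sqrt d\sum_{k=0}^m|\beta_k|\to0$. Lemma 3 gives $\sum_{k=0}^m|\widehat b_k|=o_p(d^{-1/2})$. By (C.1) and Assumption 4,

$$(s_k-\Lambda_k)-(s_0-\Lambda_0)=S_k^*+o_p(\sqrt d).$$

If $\widehat b_0>0$, the left side is nonpositive for every twin. Hence

$$\pi\le\Pr\big(\max_kS_k^*/\sigma_k\le\varepsilon\mid\text{data}\big)+o_p(1).\tag{C.3}$$

If $\widehat b_0=0$, some twin has $\widehat b_k>0$, and the left side is nonnegative for that twin. Thus (C.2) holds in this case too.

*Step 4: normal approximation.* Let $Z_N=-(S_k/\sigma_k)_{k\le m}$. The summands of $S_k$ are independent and bounded, and $\sigma_k\to\infty$, so $Z_N\to_dN(0,R)$.

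Given the data, $S^*$ is a sum of $n$ independent bounded vectors, and it has mean $S$. Its covariance matrix is

$$\sum_g\delta_g\delta_g'u_g^2-SS'/n=\mathrm{Cov}(S)+O_p(\sqrt d).$$

By the Lindeberg and Pólya theorems, the conditional distribution function of $((S_k^*-S_k)/\sigma_k)_{k\le m}$ converges uniformly to $F_R$ in probability. The probabilities in (C.2) and (C.3) therefore equal $F_R(Z_N\mp\varepsilon\mathbf 1)+o_p(1)$. Finally, $|F_R(z\pm\varepsilon\mathbf 1)-F_R(z)|\le m\varepsilon$ and $\varepsilon$ is arbitrary. This proves (a) and (b). ∎

*Proof of Theorem 3.* By (3), $R$ has nonnegative entries. Theorems 1(a) and 2 give, for small $\varepsilon>0$,

$$\limsup\Pr(\pi\le\tau)\le\Pr(F_R(Z)\le\tau+\varepsilon)\le K_m(\tau+\varepsilon).$$

Letting $\varepsilon\downarrow0$ proves (4). The probability in (5) is $\mathrm E(1-\pi)^B$. By the same two theorems, its limit superior is at most $\mathrm E(1-\Pi_m)^B$. Expanding this with $\mathrm E\,\Pi_m^r=(r+1)^{-m}$ proves (5).

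If the sets $\Delta_k$ are disjoint, then $R=I$ by (3). If also $\sqrt d\,\beta_0\to0$, Theorem 1(b) gives $\pi\to_d\Pi_m$, and both bounds are attained.

For an example, let $T=2$ and let each unordered pair sign a bilateral agreement in period 2. Include provision $0$ when $i+j$ is even. Form twin $k$ by reversing this coding in the $k$th of $m$ disjoint sets of $d=\lfloor\sqrt N\rfloor$ agreements. Take $\beta_0=N^{-1/3}$, all other parameters zero, and $\Lambda_k=N$. Let each flow be its mean times an independent uniform variable on $[0,2]$. The array $(-1)^{i+j}$ has bounded row and column sums, which gives the rank condition in Assumption 2. The other conditions are immediate. ∎

*Proof of Proposition 1.* The case $R=I$ is the law of large numbers for $\sum_k\ln U_k$.

In the other case, write $Z_k=(\xi_k-\xi_0)/\sqrt2$ with independent standard normal $\xi_0,\dots,\xi_m$. Let $\xi'$ be an independent copy, and put $M=\max_{k\ge1}(\xi_k'-\xi_k)$. Then

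$$F_R(Z)=\mathrm E\big[\Phi(-M-\xi_0)\mid\xi\big].$$

For small $\varepsilon>0$, set $t_\pm=(2\pm\varepsilon)\sqrt{\ln m}$. Since $M$ is the maximum of $m$ independent $N(0,2)$ variables, $\Pr(M>t_+)\to0$ and $\Pr(M\le t_-)=o(m^{-3})$. By Markov's inequality, with probability tending to one,

$$\tfrac12\Phi(-t_+-\xi_0)\le F_R(Z)\le\Phi(-t_--\xi_0)+m^{-3}.$$

The two bounds are $m^{-(2\pm\varepsilon)^2/2+o_p(1)}$, and $\varepsilon$ is arbitrary. ∎

*Proof of Proposition 2.* Take $\beta_0>0$. If provision $0$ is selected, then $s_k-s_0\le\Lambda_k-\Lambda_0=o_p(\sqrt d)$. Because the sets $\Delta_k$ are disjoint, (C.1) gives

$$S_k^*\le C_1\widehat b_k\sum_{g\in\Delta_k}w_g+o_p(\sqrt d).$$

With probability tending to one, $\sum_{\Delta_k}w_g\le2|\Delta_k|$ and $\widehat b_k\ge0$. Lemma 3 also gives $\sum_{k=1}^m\widehat b_k\le\beta_0+O_p(N^{-1/2})$. Selection therefore implies

$$\sum_{k=1}^m(S_k^*/\sigma_k)_+\le C_0\nu+o_p(1).$$

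Step 4 of the proof of Theorem 1 shows that $(S_k^*/\sigma_k)_{k\le m}\to_dN(0,2I)$ unconditionally. By Markov's inequality,

$$\limsup\mathrm E(\pi)\le\Pr\Big(\sum_{k=1}^m(\sqrt2\,\xi_k)_+\le C_0\nu\Big)\le e^{C_0\nu}\Big(\tfrac12+e\,\Phi(-\sqrt2)\Big)^m.$$

The term in parentheses is approximately $0.714$, which is less than $3/4$. ∎

## Appendix D: Plug-in Penalties

Let $\check\theta$ be a PPML-lasso fit on the resample, with fitted means $\check\mu_e=Y_eq(\check\theta_e)$. Let $\ddot x_k$ be the residual from regressing $x_k$ on the fixed effects with weights $w_e\check\mu_{et}$. Treating repeated draws as separate clusters, the plug-in update is

$$\Lambda_k=\lambda_NV(\ddot x_k),\qquad V(x)^2=\sum_gw_g\Big(\sum_{e\in g}x_e'r_e(\check\theta_e)\Big)^2.$$

We allow any $c\le\lambda_N\le C\sqrt{\ln N}$, which includes the usual normal quantile.

**Lemma 4.** *Under Assumptions 1 and 2, if the penalties used to obtain $\check\theta$ satisfy Assumption 4, so do the updated penalties.*

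*Proof.* We work on the events of Lemmas 2 and 3. There $\check\theta$ is bounded, and $\max_{e\notin E_0}|\check\theta_e-\theta_e^0|=o_p(1)$. Define the seminorm

$$\|x\|_w^2=\sum_ew_ex_e'\nabla^2\ell_e(\check\theta_e)x_e.$$

Up to pair constants, which do not affect $V$, we have $\ddot x_k=x_k-Px_k$. Here $P$ is the projection onto arrays of the form $f_i+h_j$ in this seminorm. By (B.1), (B.2), and Lemma 2(i),

$$V(x)\le C\|x\|_w\ \text{ for all }x,\qquad\max_e|\zeta_e|\le CN^{-1/2}\|\zeta\|_w\ \text{ for }\zeta\in\mathcal M.\tag{D.1}$$

First let $k$ be a representative. Then $\ddot x_k\in\mathcal M$ and $\|\ddot x_k\|_w\le\|x_k\|_w\le CN$. So $V(\ddot x_k)\le CN$ and $\max_e|\ddot x_{ek}|\le C\sqrt N$.

If $r_e(\check\theta_e)$ were replaced by $r_e^0$, Lemma 2(i) and Assumption 2 would give $V(\ddot x_k)\ge cN$. Since $|r_e(\check\theta_e)-r_e^0|\le Y_e|\check\theta_e-\theta_e^0|$, the replacement changes $V(\ddot x_k)$ by at most $o_p(1)\|\ddot x_k\|_w$ outside $E_0$ and $O_p(\sqrt{dN})$ on $E_0$. Both terms are $o_p(N)$. Hence $cN\le V(\ddot x_k)\le CN$ with probability tending to one.

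Now let $l$ belong to the same bundle, and put $\chi=x_l-x_k$, which is bounded and supported on $E_0$. Then $\ddot x_l=\ddot x_k+\chi-P\chi$. By (D.1),

$$\|P\chi\|_w^2=\langle\chi,P\chi\rangle_w\le O_p(d)\max_e|(P\chi)_e|\le O_p(d/\sqrt N)\|P\chi\|_w,$$

so $V(P\chi)=O_p(d/\sqrt N)$. Also, only clusters in $E_0$ contribute to $V(\ddot x_k+\chi)^2-V(\ddot x_k)^2$, which is therefore $O_p(d\sqrt N)$. Since $V(\ddot x_k)\ge cN$, it follows that $V(\ddot x_k+\chi)-V(\ddot x_k)=O_p(d/\sqrt N)$. The triangle inequality for $V$ now gives

$$|\Lambda_l-\Lambda_k|=O_p\big(d\sqrt{\ln N/N}\big)=o_p(\sqrt d).$$

Together with the bounds for the representatives, this establishes Assumption 4. ∎
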